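# THE COST OF EXCLUDING SOURCE REUSE IN CAPACITY-LIMITED LEJEPA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A LeJEPA encoder with fewer coordinates than latent variables can spend several Gaussian coordinates on one slow source. A recently proposed transition-closure constraint excludes this when it holds exactly, but training imposes it as a penalty. We study how large that penalty must be. We consider the population objective in a Gaussian model where $k$ sources have autocorrelation $e^{-\tau}$, the dimensions and other rates are fixed, and $\tau\to0$. We prove that the smallest closure defect of $k+j$ predictable Gaussian coordinates built from these sources has order

$$\tau^{\min\{k/j,\;2k/(k+j)\}}$$

up to logarithms, whenever $k=1$ or $j\ge2$. With one slow source and a strict linear cutoff, the weight needed for linear recovery is $\Theta(1/\tau)$. Smaller weights give up target sources one at a time, at $\tau^{-1/2},\tau^{-1/3},\dots$. With $k\ge2$ slow sources, the critical exponent lies between $2k/(k+2)$ and $2k/(k+1)$. Hence $\tau^{-2}$ is the smallest power that works for every $k$.

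## 1 INTRODUCTION

Joint-embedding methods keep the features of an observation that change least between correlated views. LeJEPA prevents collapse by asking these features to be jointly Gaussian (Balestriero & LeCun, 2025). When all latent variables evolve at the same rate and the dimensions match, the objective recovers them linearly (Klindt et al., 2026).

Anonymous (2027) studies unequal rates and limited capacity. That paper shows that one slow source can supply every Gaussian coordinate and displace the other sources. It then adds transition closure: the conditional mean of the next representation must be linear in the current one. Exact closure and exact Gaussianity force linearity, and the experiments approximate closure by a penalty with a fixed weight.

Closure, however, becomes easier to satisfy in the regime that causes source reuse. The closure defect is at most half the alignment loss, so an encoder that barely changes between views is almost closed. No fixed weight can therefore work for arbitrarily slow sources. The stability theorem of Anonymous (2027) does not identify the necessary weight, because it contains a Hermite moment constant that grows exponentially in $1/\tau$.

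We show that the answer is polynomial and that two obstructions govern it. A $k$-dimensional source must oscillate rapidly to fill $k+j$ dimensions. Rapid oscillations with nearly Gaussian values must in turn spread over many transition eigenvalues. We make three contributions.

1. We prove a lower bound on the closure and Gaussianity errors of any representation with $j$ surplus predictable coordinates (Theorem 1).
2. We construct exactly Gaussian encoders that attain it, up to constants for $k=1$ and up to logarithms for $k,j\ge2$ (Theorem 2).
3. We describe near-minimizers of the penalized objective as the weight varies (Theorems 3 and 4). This gives the critical order for one slow source and the optimal exponent valid for all $k$.

For $j=1$ and $k\ge2$, our upper and lower exponents do not match.

## 2 BACKGROUND AND MOTIVATION

Under whitening, alignment selects the leading transition eigenfunctions, as in slow feature analysis (Wiskott & Sejnowski, 2002). Recent work examines how the distributional constraint interacts with latent geometry (Nicollier et al., 2026) and how it can force nuisance variation into optimal representations (Xu, 2026). The closest work to ours is Anonymous (2027), from which we take the model, the closure defect and polynomial rigidity. We know of no earlier bound on the closure weight as the rates approach one.

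Filling a higher-dimensional space with a curve is a classical idea in analog coding (Shannon, 1949), and geometrically spaced frequencies appear in Vaishampayan & Costa (2003). Our one-source encoder combines these ideas with the transform of Box & Muller (1958). It is a continuous counterpart of the digit splitting in Anonymous (2027). The additional requirement here is that each coordinate be close to an eigenfunction.

For several sources we use the random waves of Berry (1977). The dominance of the second Hermite term in their nonlinear statistics is a known phenomenon (Marinucci & Wigman, 2014), and we remove that term by whitening. Our transport estimate follows the multiscale and $H^{-1}$ methods of random matching (Ajtai et al., 1984; Ambrosio et al., 2019).

## 3 SETUP

Write $\gamma_r=\mathcal N(0,I_r)$. The latent state is $Z\sim\gamma_d$, with successor

$$Z_i'=\rho_iZ_i+\sqrt{1-\rho_i^2}\,\eta_i,$$

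where $\eta\sim\gamma_d$ is independent of $Z$. Observations determine $Z$, so encoders are measurable functions of $Z$. Fix $1\le k<m<d$ and let

$$\rho_1=\dots=\rho_k=e^{-\tau},\qquad 1>\rho_{k+1}\ge\dots\ge\rho_d>0\ \text{ fixed}.$$

We call $x=Z_{1:k}$ the slow sources and the others fast. Throughout, $\tau$ is small and $\ell=\log(1/\tau)$. Constants, including those in $\lesssim$, may depend on the dimensions, the fast rates and fixed thresholds, but not on $\tau$ or the encoder. The norm $\|\cdot\|$ is the $L^2$ norm and $|\cdot|$ is the Euclidean or Frobenius norm.

The operator $Tq(z)=\mathbb E[q(Z')\mid Z=z]$ has the orthonormal Hermite eigenbasis $\psi_\alpha$, with eigenvalues $\lambda_\alpha=\prod_i\rho_i^{\alpha_i}$. An encoder $h$ with $r$ coordinates is *standardized* if it has mean zero and covariance $I_r$. For such an encoder, define

$$B_h=\mathbb E[h(Z')h(Z)^\top],\qquad C(h)=\operatorname{tr}B_h,\qquad L(h)=2r-2C(h),$$

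$$\epsilon_h=\|Th-B_hh\|^2,\qquad \zeta(h)=\epsilon_h+W_2^2(\mathrm{Law}(h),\gamma_r).$$

Here $L$ is the alignment loss and $\epsilon_h$ is the closure defect. The matrix $B_h$ is symmetric, with eigenvalues $\beta_1\ge\dots\ge\beta_r$ in $[0,e^{-\tau}]$. By Pythagoras, every matrix $D$ satisfies

$$\|Th-Dh\|^2=\epsilon_h+|B_h-D|^2.\tag{1}$$

Taking $D=I$ gives $\epsilon_h\le L(h)/2$.

Let $\mathcal H$ be any class of standardized $m$-dimensional encoders that contains all exactly Gaussian ones. For a weight $\Lambda=\Lambda(\tau)\ge0$, set

$$J(h)=L(h)+\Lambda\,\zeta(h).$$

If $\mathcal H$ consists of the exactly Gaussian encoders, then $J=L+\Lambda\epsilon_h$. A *near-minimizer* is a family $h=h_\tau\in\mathcal H$ with $J(h)\le\inf_{\mathcal H}J+o(\tau)$. We measure recovery by

$$D_{\rm target}(h)=\inf_{Q\in O(m)}\|h-QZ_{1:m}\|^2,\qquad D_{\rm lin}(h)=\inf_{AA^\top=I_m}\|h-AZ\|^2.$$

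Finally, put

$$\theta_j=\min\Big\{\frac kj,\frac{2k}{k+j}\Big\},\qquad \pi_j=\max\Big\{\tau^{k/j},\ (\tau^2/\ell)^{k/(k+j)}\Big\}=\tau^{\theta_j+o(1)}.$$

For $k=1$, these are $\theta_j=1/j$ and $\pi_j=\tau^{1/j}$.

## 4 THE CLOSURE COST OF SOURCE REUSE

We first bound the cost of surplus coordinates from below and then construct encoders that attain the bound.

### 4.1 A LOWER BOUND FOR ALL ENCODERS

**Theorem 1 (Cost of surplus coordinates).** *Let $n\ge k$, $j\ge1$ and $n+j\le m$, and fix $b\in(\rho_{n+1},1)$. For small $\tau$, every standardized $h$ with between $n+j$ and $m$ coordinates satisfies*

$$\beta_{n+j}(h)\ge b\quad\Longrightarrow\quad\zeta(h)\gtrsim\pi_j.$$

*Proof sketch.* The top $n+j$ outputs are close to a function of $n$ sources. If that function has slow frequency $\omega$, a rate-distortion argument gives $\zeta\gtrsim\omega^{-2k/j}$. Predictability requires $\omega^2\lesssim1/\tau$. An uncertainty inequality also requires $\omega^2\lesssim\ell(1+\zeta/\tau^2)$. These two restrictions give the two terms of $\pi_j$. Appendices A and B contain the proof.

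### 4.2 MATCHING CONSTRUCTIONS

**Theorem 2 (Nearly closed source reuse).** *Let $j\ge1$, and suppose $k=1$ or $j\ge2$. There is a constant $K\ge0$, with $K=0$ when $k=1$, such that the following holds. For fixed $b<1$ and small $\tau$, some $H:\mathbb R^k\to\mathbb R^{k+j}$ satisfies*

$$H(x)\sim\gamma_{k+j},\qquad B_H\succeq bI,\qquad \epsilon_H\lesssim\tau^{\theta_j}\ell^K.$$

*One can instead arrange $B_H\to I$ and $\epsilon_H\le\tau^{\theta_j+o(1)}$, with $H$ still exactly Gaussian.*

*Proof sketch.* For one source, we nest $j$ spirals with geometrically increasing frequencies. Only the last phase changes appreciably in one transition, and it is almost an eigenfunction. For several sources, we whiten a vector of independent monochromatic random waves. A small modification then makes the output law exactly Gaussian. See Appendix C.

Theorems 1 and 2 identify the exponent $\theta_j$ whenever $k=1$ or $j\ge2$. Its form changes at $j=k$. Predictability limits the frequency when $j\ge k$, and spectral spreading limits it when $j<k$.

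## 5 CLOSURE WEIGHT AND LINEAR RECOVERY

A surplus coordinate gains a constant amount of alignment, so the optimizer takes it whenever its penalty is negligible.

### 5.1 SELECTION UNDER AN INSUFFICIENT WEIGHT

**Theorem 3 (Successive loss of sources).** *Let $1\le j\le m-k$, with $k=1$ or $j\ge2$. Let $\Lambda=\tau^{-a+o(1)}$ with $0\le a<\theta_j$, and assume $a>\theta_{j+1}$ if $j<m-k$. Then every near-minimizer satisfies*

$$(\beta_1,\dots,\beta_m)\longrightarrow(\underbrace{1,\dots,1}_{k+j},\ \rho_{k+1},\dots,\rho_{m-j}).$$

*If also $\rho_{m-j}>\rho_{m-j+1}$, which is automatic for $j=m-k$, then*

$$\|h-\mathbb E[h\mid Z_{1:m-j}]\|\to0,\qquad \liminf D_{\rm target}(h)\ge2j.$$

*Proof sketch.* Theorem 2 supplies $j$ surplus coordinates at vanishing cost. Theorem 1 excludes $j+1$ of them at every predictability level. The resulting bounds on the trace of $B_h$ agree. See Appendix D.1.

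For one slow source and distinct fast rates, a weight between $\tau^{-1/2}$ and $\tau^{-1}$ loses the fastest target source. A weight between $\tau^{-1/3}$ and $\tau^{-1/2}$ loses the fastest two, and so on. A fixed weight leaves only the slow source.

### 5.2 THE CRITICAL WEIGHT

**Theorem 4 (Recovery threshold).** *Assume $\rho_m>\rho_{m+1}$. There are constants $K_0,c>0$ with the following properties.*

*(a) If $\Lambda\ge K_0/\pi_1$, every near-minimizer satisfies $D_{\rm target}(h)\to0$.*

*(b) Suppose that $k=1$ and $\Lambda\le c/\tau$, or that $k\ge2$ and $\Lambda\le\tau^{-a}$ for a fixed $a<2k/(k+2)$. Then every near-minimizer satisfies $\liminf D_{\rm lin}(h)>0$.*

*Proof sketch.* For (a), Theorem 1 prevents any $\beta_i$ from exceeding $\rho_i$ by a constant. A smaller gain requires modes of slow degree of order $1/\tau$, and the uncertainty inequality makes them cost more than they gain. The outputs then approach fixed polynomial spaces, where Gaussianity forces linearity. Part (b) follows by comparison with Theorem 2. See Appendices D.2 and D.3.

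For $k=1$, the critical weight is therefore $\Theta(1/(1-\rho_1))$. For general $k$, the weight $\Lambda=\tau^{-2}$ satisfies (a) once $\tau$ is small. Each $\Lambda=\tau^{-a}$ with $a<2$ satisfies (b) for sufficiently large $k$. Thus **2 is the smallest exponent that gives recovery for every fixed number of slow sources.**

## 6 RELATION TO REPORTED EXPERIMENTS

We run no experiments, but the effect can be seen in the numbers of Anonymous (2027, Table 7). On the spectrum $(0.98,0.25,0.02)$, Gaussian-regularized training reaches $C\approx1.683$ with $m=2$. By (1), such an encoder has $L+2\epsilon_h\le2L\approx1.27$, whereas the linear target has value $1.54$. Alignment plus closure at weight 2 therefore prefers the nonlinear encoder.

This does not contradict the recovery reported at that weight. Training there also involves a finite Gaussian penalty, unwhitened outputs, a learned critic and local optimization. The calculation suggests that these contribute to the outcome.

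## 7 CONCLUSION

Transition closure excludes source reuse only when its weight grows with the persistence of the slow sources. The required order is $1/\tau$ for one source, and the exponent approaches 2 as the number of slow sources grows. These results concern population optima over measurable encoders, and the constants depend on the dimensions and fast rates. For a fixed $k\ge2$, locating the critical exponent within $[2k/(k+2),\,2k/(k+1)]$ remains open.

## A SPECTRAL ESTIMATES

### A.1 An Uncertainty Inequality

In this subsection $x$ is a scalar, $H_n$ is the normalized Hermite polynomial, and $NH_n=nH_n$.

**Lemma A.1.** *For every polynomial $f$, real $q$ and $R\ge1$, with a universal constant,*

$$\langle f,Nf\rangle\lesssim R^2\big(\|f\|^2+\|(N-q)f\|^2\big)+q_+\|f\mathbf 1_{|x|>R}\|^2.$$

*Proof.* We first show that

$$\|H_n\mathbf 1_{|x|\le R}\|^2\le\frac{2R}{\sqrt{2n+1}},\tag{2}$$

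using Sonin's classical argument (Szegő, 1975). Let $v$ be $H_n$ times the square root of the Gaussian density. Then

$$v''+(n+\tfrac12-x^2/4)v=0,\qquad\int v^2=1,\qquad\int x^2v^2=2n+1.$$

The even function $S=v'^2+(n+\frac12-x^2/4)v^2$ vanishes at infinity and has derivative $-xv^2/2$. Hence $S\le\frac14\int|x|v^2\le\frac14\sqrt{2n+1}$. It follows that $v^2\le(2n+1)^{-1/2}$ whenever $x^2\le2n+1$. This proves (2) for $R^2\le2n+1$, and (2) is trivial otherwise.

Now normalize $\|f\|=1$ and put $\Delta=\|(N-q)f\|$, so that $\langle f,Nf\rangle\le q_++\Delta$. If $q\le2^{16}R^2(1+\Delta)^2$, the lemma follows.

Otherwise, let $f_0$ be the part of $f$ on degrees with $|n-q|\le4\Delta$. Chebyshev's inequality gives $\|f-f_0\|\le1/4$. There are at most $8\Delta+1$ such degrees, and each is at least $q/2$. By Cauchy–Schwarz and (2),

$$\|f_0\mathbf 1_{|x|\le R}\|^2\le(8\Delta+1)\frac{2R}{\sqrt q}\le\frac1{16}.$$

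Therefore $\|f\mathbf 1_{|x|>R}\|^2\ge3/4$, and the last term of the lemma bounds $q$ up to a constant. ∎

### A.2 Regularity of Predictable Outputs

Given a standardized $h$, rotate it to an encoder $u$ with $B_u=\operatorname{diag}(\beta_i)$. Write $\zeta=\zeta(h)$. On an extended probability space there is a standard Gaussian vector $G$ such that

$$\sum_i\|(T-\beta_i)u_i\|^2+\|u-G\|^2=\zeta.\tag{3}$$

**Lemma A.2.** *Fix $0<b'<b<1$, and suppose $\beta_i\ge b$. Let $p$ be the projection of $u_i$ onto modes with $\lambda_\alpha\ge b'$. Then $\|u_i-p\|^2\lesssim\zeta$, and $\|\partial_lp\|^2\lesssim1$ for $l>k$. For every $R\ge1$,*

$$\|\nabla_xp\|^2\lesssim\min\Big\{\frac1\tau,\ R^2\Big(1+\frac\zeta{\tau^2}\Big)+\frac{e^{-R^2/4}}\tau\Big\}.$$

*Proof.* Discarded eigenvalues are at distance at least $b-b'$ from $\beta_i$, which gives the first bound. Retained modes have bounded fast degree and slow degree $O(1/\tau)$. Since $\|\partial_lp\|^2=\sum_\alpha\alpha_l\langle p,\psi_\alpha\rangle^2$, the second bound and the bound $1/\tau$ follow.

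For the remaining bound, set $\mathcal A=-\log T$ and $a=-\log\beta_i$. The logarithm is Lipschitz on $[b',1]$, so $\|(\mathcal A-a)p\|^2\lesssim\zeta$.

Fix $l\le k$ and expand $p$ in Hermite functions of the variables other than $Z_l$. On each coefficient, $\mathcal A-a$ acts as $\tau(N-q)$ for some $q\le a/\tau$. Apply Lemma A.1 to every coefficient and sum:

$$\|\partial_lp\|^2\lesssim R^2(1+\zeta/\tau^2)+\tau^{-1}\|p\mathbf 1_{|Z_l|>R}\|^2.$$

Finally, by Cauchy–Schwarz,

$$\|p\mathbf 1_{|Z_l|>R}\|^2\le2\|p-G_i\|^2+2\sqrt{3\,\mathbb P(|Z_l|>R)}\lesssim\zeta+e^{-R^2/4}.$$

The resulting term $\zeta/\tau$ is absorbed by $R^2\zeta/\tau^2$. ∎

## B PROOF OF THEOREM 1

We may assume $\zeta<1/2$. Put $r=n+j$ and keep the first $r$ coordinates of $u$ and $G$ in (3). Choose $b'\in(\rho_{n+1},b)$ and let $p$ be the vector of projections from Lemma A.2. Then $p$ depends only on $Z_{1:n}$, and $\|p-G\|^2\lesssim\zeta$. Taking $R^2=4\ell$ gives

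$$E:=1+\|\nabla_xp\|^2\lesssim\min\{1/\tau,\ \ell(1+\zeta/\tau^2)\}.\tag{4}$$

For $s\in(0,1)$, set $s_i=s/E$ when $i\le k$ and $s_i=s$ when $k<i\le n$. Using fresh independent standard Gaussians $\xi_i$, define

$$Y_i=\sqrt{1-s_i}\,Z_i+\sqrt{s_i}\,\xi_i,\qquad i\le n.$$

Data processing bounds the mutual information by

$$I(G;Y)\le I(Z_{1:n};Y)=\tfrac12\log(E^ks^{-n}).$$

If $p_\alpha$ are the Hermite coefficients of $p$, then

$$\|p-\mathbb E[p\mid Y]\|^2=\sum_\alpha|p_\alpha|^2\Big(1-\prod_i(1-s_i)^{\alpha_i}\Big)\le\sum_is_i\|\partial_ip\|^2\lesssim s.$$

Thus $G$ can be estimated from $Y$ with squared error $O(\zeta+s)$. An estimate of $G\sim\gamma_r$ with squared error $\sigma^2$ requires mutual information at least $\frac r2\log(r/\sigma^2)$ (Cover & Thomas, 2006, Chapter 10). Comparing the two bounds gives

$$s^nE^{-k}\lesssim(\zeta+s)^{n+j}.$$

Letting $s\downarrow0$ excludes $\zeta=0$. Taking $s=\zeta$ yields $\zeta^jE^k\gtrsim1$.

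The first bound in (4) now gives $\zeta\gtrsim\tau^{k/j}$. If $\zeta\le\tau^2$, the second gives $\tau^{2j}\ell^k\gtrsim1$, which fails for small $\tau$. Hence $E\lesssim\ell\zeta/\tau^2$, and so $\zeta^{k+j}\gtrsim(\tau^2/\ell)^k$. ∎

## C PROOF OF THEOREM 2

### C.1 Reduction to Approximate Gaussianity

Write $\rho=e^{-\tau}$ and $r=k+j$. For $\omega_0\le\omega\le\tau^{-1/2}$, with $\omega_0$ a large constant, we will construct a map $F:\mathbb R^k\to\mathbb R^r$ and a diagonal matrix $D$ with entries in $[0,1]$ such that $D\succeq(1-40\tau\omega^2)I$ and

$$W_2^2(\mathrm{Law}(F),\gamma_r)+\|TF-DF\|^2\lesssim\omega^{-2k/j}(\log\omega)^K+\tau^2\omega^2.\tag{5}$$

The exponent $K$ will be zero when $k=1$.

To see that this suffices, let $\sigma^2>0$ bound the left side of (5). Approximate $F$ within $\sigma/2$ by a simple function $F_0$. Each level set of positive measure is atomless, so it supports a function with any prescribed Borel law. An optimal coupling of $\mathrm{Law}(F_0)$ with $\gamma_r$ can therefore be realized by a function $H(x)\sim\gamma_r$. It satisfies $\|H-F\|\le2\sigma$.

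Since $T-D$ is a contraction, (1) gives

$$\epsilon_H+|B_H-D|^2=\|TH-DH\|^2\le9\sigma^2.\tag{6}$$

Choose $\omega=c_1\min\{\tau^{-1/2},\tau^{-j/(k+j)}\}$. A small fixed $c_1$ proves the first assertion of Theorem 2, and $c_1=1/\ell$ proves the second.

It remains to establish (5). Appendix C.2 treats $k=1$. Two copies of its $j=1$ map, one per source, treat $(k,j)=(2,2)$. Appendices C.3 and C.4 treat all other cases.

### C.2 One Source: Nested Spirals

Let $\Phi$ be the normal distribution function and $g(t)=\sqrt{-2\log(1-\Phi(t))}$. The derivative $g'$ is continuous, with limits $0$ at $-\infty$ and $1$ at $+\infty$, so $g$ is Lipschitz. Define

$$(y_i,w_i)=g(w_{i-1})(\cos2\pi t_i,\ \sin2\pi t_i),\qquad i=1,\dots,j,$$

$$\Psi(w_0,t_1,\dots,t_j)=(y_1,\dots,y_j,w_j).$$

By induction and the Box–Muller transform, $\Psi$ sends a standard Gaussian $w_0$ and independent uniform phases to $\gamma_{j+1}$. Induction also gives

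$$|\Psi(w_0,t)-\Psi(w_0',t')|\lesssim|w_0-w_0'|+(1+|w_0|)|t-t'|.\tag{7}$$

Put $M=\lfloor\omega^{1/j}\rfloor$ and $F(x)=\Psi(x,Mx,\dots,M^jx)$.

**Gaussianity.** We use a randomized form of the transform of Rosenblatt (1952). For $i\ge1$, let $I_i$ be the interval of the grid $M^{-i}\mathbb Z$ that contains $x$. Given $x$, independently sample $x_i\sim\gamma_1(\cdot\mid I_{i+1})$ for $0\le i\le j$. For $i\ge1$, let $U_i$ be the distribution function of $\gamma_1(\cdot\mid I_i)$ evaluated at $x_i$.

The laws of $x_0,\dots,x_{i-1}$ depend on $x$ only through $I_i$. Conditionally on these variables and $I_i$, the variable $x_i$ thus has law $\gamma_1(\cdot\mid I_i)$, and $U_i$ is uniform. Consequently $x_0\sim\gamma_1$, and $U_1,\dots,U_j$ are independent uniforms, independent of $x_0$.

We have $|x_i-x|\le M^{-i-1}$, and the Gaussian log-density oscillates by at most $(1+|x|)/M$ on $I_i$. Writing braces for the fractional part, we get

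$$|U_i-\{M^ix\}|\lesssim(1+|x|)/M.$$

By (7) and periodicity, $\|F(x)-\Psi(x_0,U)\|\lesssim1/M$. Since $\Psi(x_0,U)\sim\gamma_{j+1}$, this bounds the Wasserstein distance.

**Closure.** Let $x'$ be the successor of $x$. In $F(x')$, replace $x'$ by $x$ in every argument of $\Psi$ except the last. By (7), the $L^2$ error is $O(M^{j-1}\sqrt\tau)=O(1/M)$.

The first $j-1$ outputs now equal those of $F(x)$. The last two form the complex number $g(w_{j-1}(x))e^{2\pi iM^jx'}$, whose conditional mean is

$$\beta\,g(w_{j-1}(x))e^{2\pi iM^j\rho x},\qquad\beta=e^{-2\pi^2M^{2j}(1-\rho^2)}\ge1-40\tau\omega^2.$$

Replacing $\rho x$ by $x$ costs $O(M^j\tau)=O(1/M)$. With $D=\operatorname{diag}(1,\dots,1,\beta,\beta)$, we obtain $\|TF-DF\|\lesssim1/M$. This proves (5) with $K=0$. ∎

### C.3 A Multiscale Transport Bound

We use two published inequalities.

- For probability measures on $\mathbb R^r$, $W_2(\mu,\nu)\le2\sup\{\int v\,d(\mu-\nu):\int|\nabla v|^2d\nu\le1\}$ (Peyre, 2018, Theorem 1).
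- For a log-concave probability density on a convex set of diameter $s$, $\operatorname{Var}v\le(s/\pi)^2\,\mathbb E|\nabla v|^2$ (Ferone et al., 2012, Theorem 1.1).

Let $\Omega=[-R,R]^r$, and let $\mathcal Q_l$ be its dyadic partition into cubes of side $s_l=2R\,2^{-l}$.

**Lemma C.1.** *Let $\nu$ be a nondegenerate Gaussian law conditioned on $\Omega$, and let $\mu$ be a probability measure on $\Omega$. For every $l_*\ge1$,*

$$W_2(\mu,\nu)\lesssim s_{l_*}+\sum_{l=1}^{l_*}s_l\chi_l,\qquad\chi_l^2=\sum_{Q\in\mathcal Q_l}\frac{(\mu(Q)-\nu(Q))^2}{\nu(Q)}.$$

*Proof.* The measure $\bar\mu=\sum_{Q\in\mathcal Q_{l_*}}\mu(Q)\nu(\cdot\mid Q)$ is within $\sqrt r\,s_{l_*}$ of $\mu$. For a test function $v$, put $v_l=\mathbb E_\nu[v\mid\mathcal Q_l]$. Then

$$\int v\,d(\bar\mu-\nu)=\sum_{l=1}^{l_*}\int(v_l-v_{l-1})\,d(\mu-\nu)\le\sum_{l=1}^{l_*}\chi_l\|v-v_{l-1}\|_{L^2(\nu)}.$$

The Poincaré inequality on each cube bounds the last norm by $O(s_l)\|\nabla v\|_{L^2(\nu)}$. Peyre's inequality completes the proof. ∎

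### C.4 Several Sources: Whitened Random Waves

Suppose $k,j\ge2$ and $(k,j)\ne(2,2)$, so that

$$\min\{k,\ \tfrac32(k-1),\ 2(k-1)\}\ge2k/j.\tag{8}$$

We write $\lesssim_*$ for an inequality up to a constant and a power of $\log\omega$.

**The field.** Let $\kappa(t)$ be the average of $\cos(t\xi_1)$ over $\xi\in S^{k-1}$. Then

$$|\kappa(t)|\lesssim(1+t)^{-(k-1)/2},\qquad1-|\kappa(t)|\gtrsim\min\{t^2,1\}.\tag{9}$$

The first bound is the standard decay estimate for the sphere (Stein, 1993, Chapter VIII). The second follows from the first, Taylor expansion at zero, and $|\kappa(t)|<1$ for $t>0$.

Let $f:\mathbb R^k\to\mathbb R^r$ have independent centered Gaussian coordinates with covariance $c(x,\tilde x)=\kappa(\omega|x-\tilde x|)$. All its frequencies have length $\omega$. Its spectral representation therefore gives

$$Tf(x)=\beta f(\rho x),\qquad\beta=e^{-\omega^2(1-\rho^2)/2}\ge1-\tau\omega^2.$$

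Since $1-\kappa(t)\le t^2/2$,

$$\mathbb E_f\|Tf-\beta f\|^2\lesssim\tau^2\omega^2.\tag{10}$$

**Low moments.** For a fixed realization of $f$, let $\mu$ be the law of $f(x)$ with $x\sim\gamma_k$. Let $\bar y$ be its mean and $\Sigma$ its second moment matrix. For independent $x,\tilde x\sim\gamma_k$, Gaussian moment identities and (9) give

$$\mathbb E_f|\bar y|^2=re^{-\omega^2},\qquad\mathbb E_f|\Sigma-I|^2=r(r+1)\,\mathbb E\,c(x,\tilde x)^2\lesssim\omega^{-(k-1)}.\tag{11}$$

Take $R=\log\omega$. Since $\mathbb E_f\mu=\gamma_r$,

$$\mathbb E_f\int_{\Omega^c}|y|^2d\mu=O(\omega^{-A})\quad\text{for every fixed }A.\tag{12}$$

**Higher Hermite terms.** Let $l_*$ be the first index with $s_{l_*}\le\omega^{-k/j}$. Let $P_n$ be the projection onto Hermite degree $n$ in $L^2(\gamma_r)$. For $1\le l\le l_*$ and $Q\in\mathcal Q_l$, define

$$\xi_Q=\int(I-P_0-P_1-P_2)\mathbf 1_Q\,d\mu,\qquad V_l=\sum_Q\frac{\xi_Q^2}{\gamma_r(Q)},\qquad a_n=\sum_Q\frac{\|P_n\mathbf 1_Q\|^2}{\gamma_r(Q)}.$$

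Mehler's formula gives $\mathbb E_fV_l=\mathbb E\sum_{n\ge3}a_nc(x,\tilde x)^n$.

Let $Y,Y'\sim\gamma_r$ be jointly Gaussian with cross-covariance $tI$, where $0\le t\le1$. The conditional density of $Y'$ is at most $(1-t)^{-r/2}$, and there are $(2R/s_l)^r$ cubes. Hence

$$S(t):=\sum_{n\ge0}a_nt^n=\sum_Q\mathbb P(Y'\in Q\mid Y\in Q)\le(2R)^r\min\{s_l^{-r},(1-t)^{-r/2}\}.$$

When $\omega|x-\tilde x|\ge1$, we use $\sum_{n\ge3}a_n|c|^n\le8|c|^3S(\max\{|c|,1/2\})\lesssim R^r|c|^3$. Otherwise we bound the sum by $S(|c|)$. Since $x-\tilde x$ has bounded density, (9) gives

$$\begin{aligned}\mathbb E_fV_l&\lesssim_*\mathbb E(1+\omega|x-\tilde x|)^{-3(k-1)/2}+\omega^{-k}\int_{|z|\le1}\min\{s_l^{-r},|z|^{-r}\}\,dz\\&\lesssim_*\omega^{-3(k-1)/2}+\omega^{-k}+\omega^{-k}s_l^{-j}.\end{aligned}$$

We have $j\ge2$, $\frac12\omega^{-k/j}\le s_l\le R$ and $l_*\lesssim\log\omega$. Together with (8), this yields

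$$\mathbb E_f\sum_{l=1}^{l_*}s_l^2V_l\lesssim_*\omega^{-2k/j}.\tag{13}$$

**Whitening.** By Markov's inequality, there is a realization for which each of the five random quantities in (10)–(13) is at most six times its mean. Fix one. By the definition of $\xi_Q$,

$$\mu(Q)=\xi_Q+\int_Q\Big(1+\bar y\cdot y+\tfrac12\langle\Sigma-I,\ yy^\top-I\rangle\Big)d\gamma_r(y).$$

Let $\gamma_\Sigma=\mathcal N(0,\Sigma)$. Taylor expansion in $\Sigma$ gives

$$\frac{d\gamma_\Sigma}{d\gamma_r}=1+\tfrac12\langle\Sigma-I,\ yy^\top-I\rangle+O(|\Sigma-I|^2)\quad\text{in }L^2(\gamma_r).$$

This density lies in $[1/2,2]$ on $\Omega$, because $R^2|\Sigma-I|\to0$. The second-order Hermite terms cancel, leaving

$$\sum_{Q\in\mathcal Q_l}\frac{(\mu(Q)-\gamma_\Sigma(Q))^2}{\gamma_\Sigma(Q)}\lesssim V_l+|\bar y|^2+|\Sigma-I|^4\lesssim V_l+\omega^{-2(k-1)}.$$

Now condition $\mu$ and $\gamma_\Sigma$ on $\Omega$. By (12) and Gaussian tails, each measure moves by $O(\omega^{-A})$ in $W_2$, for every fixed $A$. The displayed bound changes by at most a constant factor and such an additive error. Lemma C.1, (8) and (13) then give

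$$W_2^2(\mu,\gamma_\Sigma)\lesssim_*\omega^{-2k/j}.$$

The map $F=\Sigma^{-1/2}f$ and the matrix $D=\beta I$ satisfy (5). ∎

## D NEAR-MINIMIZERS

### D.1 Proof of Theorem 3

Take $H$ from the second assertion of Theorem 2, and consider the encoder $(H(x),Z_{k+1},\dots,Z_{m-j})$. It is exactly Gaussian and has defect $\epsilon_H$. Moreover $\Lambda\epsilon_H\to0$, because $a<\theta_j$. Every near-minimizer therefore satisfies

$$\sum_{i=1}^m\beta_i-\frac{\Lambda\zeta}2\ge k+j+\sum_{i=k+1}^{m-j}\rho_i-o(1).\tag{14}$$

If $j<m-k$, this implies $\zeta\lesssim1/\Lambda=o(\pi_{j+1})$. For each $k<i\le m-j$, apply Theorem 1 with $n=i-1$, surplus $j+1$ and any $b\in(\rho_i,1)$. This gives $\limsup\beta_{i+j}\le\rho_i$.

In all cases, the first $k+j$ eigenvalues are at most 1. By (14), each of these upper bounds is attained in the limit.

Next, $\epsilon_h\to0$. This follows from $\zeta\to0$ when $j<m-k$, and from $\epsilon_h\le L(h)/2\to0$ when $j=m-k$. A mode involving some $Z_i$ with $i>m-j$ has eigenvalue at most $\rho_{m-j+1}$. Under the gap assumption, this is separated from every eigenvalue of $B_h$. By (3), the energy on such modes tends to zero, which proves the claim about $\mathbb E[h\mid Z_{1:m-j}]$.

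Finally, the last $j$ columns of $\mathbb E[hZ_{1:m}^\top]$ tend to zero, and every column has norm at most 1. Hence $D_{\rm target}\ge2m-2(m-j)-o(1)$. ∎

### D.2 Proof of Theorem 4(a)

Comparison with the encoder $Z_{1:m}$ gives

$$\frac{\Lambda\zeta}2\le\sum_{i=1}^m(\beta_i-\rho_i)+o(\tau).\tag{15}$$

In particular $\zeta\le3m\pi_1/K_0\le3m\tau/K_0$, since $\pi_1\le\tau$. For $i\le k$, we always have $\beta_i\le\rho_i$.

**Separating the modes.** Call $\prod_{l>k}\rho_l^{\alpha_l}$ the *fast factor* of $\alpha$. Fast factors accumulate only at zero. Choose $0<\delta<\rho_m/4$ so that, for each $k<i\le m$, the only fast factor within $4\delta$ of $\rho_i$ is $\rho_i$ itself. For large $K_0$, Theorem 1 with $n=i-1$ and $j=1$ gives $\beta_i<\rho_i+\delta$.

Fix $k<i\le m$ with $|\beta_i-\rho_i|\le\delta$. Call a mode *regular* if $|\lambda_\alpha-\rho_i|\le2\delta$ and its fast factor is $\rho_i$. Regular modes satisfy $\lambda_\alpha\le\rho_i$. Any other mode in this window has fast factor above $\rho_i+4\delta$, and hence has slow degree $\gtrsim1/\tau$.

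Let $\nu_i$ be the energy of $u_i$ on nonregular modes. By (3), the energy outside the window is $O(\zeta)$. Lemma A.2 with $b=3\rho_m/4$ and $b'=\rho_m/2$ gives

$$\nu_i\lesssim\zeta+\tau\|\nabla_xp\|^2\lesssim R^2(\tau+\zeta/\tau)+e^{-R^2/4}.\tag{16}$$

Choose a large constant $R$, then a large $K_0$, and then a small $\tau$. This makes $\nu_i\le1/2$. Applying (16) again with $R^2=4\ell$ gives

$$\nu_i\lesssim\ell(\tau+\zeta/\tau).\tag{17}$$

**Bounding the gain.** If $\beta_i>\rho_i$, split the identity $\langle u_i,(T-\beta_i)u_i\rangle=0$ into regular and nonregular modes. Cauchy–Schwarz on the latter yields

$$(\beta_i-\rho_i)(1-\nu_i)\le\sqrt{\zeta\nu_i}.$$

Using (17) and $\sqrt{\zeta\tau}\le\zeta/\sqrt\tau+\tau^{3/2}$, we obtain, for every $i\le m$,

$$(\beta_i-\rho_i)_+\lesssim\sqrt\ell\,\big(\zeta/\sqrt\tau+\tau^{3/2}\big)=o(1)\Lambda\zeta+o(\tau).$$

Substituting into (15) gives $\Lambda\zeta=o(\tau)$. Hence $\zeta=o(\tau^2)$, and every $(\beta_i-\rho_i)_+$ is $o(\tau)$. Since (15) also bounds the sum of the differences from below, $\beta_i=\rho_i+o(\tau)$ for all $i$. Therefore

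$$\|(T-\rho_i)u_i\|=o(\tau).\tag{18}$$

**Identifying the limit.** For $i\le k$, every nonconstant mode other than $Z_1,\dots,Z_k$ has eigenvalue at distance $\gtrsim\tau$ from $\rho_i$. By (18), $u_i$ approaches $\operatorname{span}(Z_{1:k})$.

For $i>k$, (17) gives $\nu_i\to0$. Regular modes of positive slow degree also have eigenvalues at distance $\gtrsim\tau$ from $\rho_i$. Thus $u_i$ approaches the fixed finite-dimensional space of polynomials in the fast sources with eigenvalue $\rho_i$.

Every sequence $\tau\to0$ therefore has a subsequence along which $u$ converges in $L^2$ to a polynomial map $u^*$. Its law is $\gamma_m$, since $\zeta\to0$.

A polynomial of a Gaussian vector that has a Gaussian law is affine (Anonymous, 2027, Lemma C.1). Indeed, a polynomial $P$ of degree at least two satisfies $|P(z)|\gtrsim|z|^2$ far out on an open cone, so $\mathbb Ee^{t|P|}=\infty$ for large $t$.

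Hence each $u_i^*$ is linear in the sources whose rate equals $\rho_i$. The strict cutoff places these among $Z_{1:m}$, and standardization gives $u^*=QZ_{1:m}$ with $Q\in O(m)$. This proves $D_{\rm target}\to0$. ∎

### D.3 Proof of Theorem 4(b)

Put $\Delta=1-\rho_m$. We first find $H(x)\sim\gamma_{k+1}$ such that

$$C(H)\ge k+1-\Delta/2,\qquad\Lambda\epsilon_H\le\Delta/2.$$

For $k=1$, use Theorem 2 with $j=1$ and $b=1-\Delta/4$, and take $c$ small. For $k\ge2$, use its second assertion with $j=2$ and delete one coordinate. The bound (6) restricts to the remaining coordinates, and $a<\theta_2=2k/(k+2)$.

The encoder $(H(x),Z_{k+1},\dots,Z_{m-1})$ has objective at most $J(Z_{1:m})-\Delta/2$. Every near-minimizer thus satisfies

$$C(h)\ge\sum_{i\le m}\rho_i+\Delta/4-o(1).$$

For $AA^\top=I_m$, we have $C(AZ)\le\sum_{i\le m}\rho_i$ and $|C(h)-C(AZ)|\le2\sqrt m\,\|h-AZ\|$. It follows that $\liminf D_{\rm lin}(h)\ge\Delta^2/(64m)>0$. ∎
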